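# The Optimal Distortion Requirement Loosens with Age for Non-Explosive Scalar Gauss–Markov Sources with I.I.D. Sample Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point fuses a random number of noisy measurements of a scalar Gauss–Markov source with coefficient $a$. Using the precision of the fused sample but not its value, it either discards the sample or sends it over an erasure channel to a Kalman filter. Earlier work minimizes age under a prescribed distortion requirement. We minimize the mean-square error itself under an average energy budget, and derive the requirement.

Suppose that $|a|\le1$, that the initial variance does not exceed the stationary variance when $|a|<1$, and that the precisions are i.i.d. with an arbitrary law. We prove that it is optimal to transmit above a switching curve, with randomization only on the curve. Once positive, the tolerated distortion grows at least linearly with the receiver's error variance, so the requirement loosens with age. Under the same assumptions the system is Whittle indexable, for both discounted and average costs. For discounted costs, monotonicity can fail for every $|a|$ slightly above one, and also for a random walk with Markov-modulated precisions.

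## I. Introduction

The age of information measures how stale a receiver's knowledge is. It can coincide with estimation error: for a Wiener source sampled without noise at signal-independent times, the mean-square error (MSE) is proportional to the age [2]. Noisy samples break this relation. A delivery no longer erases the past, and the sender must weigh a poor sample now against a possibly better one later.

### A. Problem and Applications

Yao, Wang and Shroff [1] study this choice at an access point that hears from a random number of sensors in each slot. They permit a transmission only if that number reaches a given level, which rises with the age. They then minimize the average age under an energy budget.

This leaves a design question open. *If the purpose is an accurate estimate, which distortion requirement should be used?*

*Example 1: body-area sensing.* A phone combines readings from the wearables that happen to be awake. An upload costs the same energy however many readings went into it.

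*Example 2: tracking.* A battery-powered camera knows how blurred each frame is. It must decide whether the resulting position fix is worth reporting.

It is not clear in advance that the best rule is monotone at all. Even when all samples have the same quality, the value of a sample is not monotone in the error variance [3]. The usual submodularity argument is therefore unavailable.

### B. Related Works

Age-dependent distortion constraints are treated as inputs in [1] and [4]. Michelusi and Mitra [5] study estimation with fluctuating sensor accuracy through myopic policies. Leong, Dey and Quevedo [6] state a threshold result for a scalar filter with packet drops and a fixed measurement variance.

The closest work is that of Dance and Silander [3]. They prove discounted threshold optimality and indexability for two deterministic observation qualities, using Christoffel words and a verification theorem of Niño-Mora [7]. They allow more general error costs than we do, as well as an informative passive action. Their analysis relies on the variance evolving deterministically and leaves random quality open. For that deterministic model, Niño-Mora [8] recently obtained a partial average-cost indexability result.

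**Table I: Related works**

| Ref. | Objective | Sample quality | Result |
|---|---|---|---|
| [1] | Average age | Random, observed | Age threshold for a given requirement |
| [5] | Average MSE | Random, observed | Myopic policies |
| [6] | MSE plus energy | Fixed, with erasures | One variance threshold |
| [3] | Discounted variance costs | Deterministic | One threshold, indexability |
| [8] | Average variance costs | Deterministic | Partial indexability result |
| Here | Discounted and average MSE | Any i.i.d. law, observed, with erasures | Optimal requirement, indexability |

### C. Key Contributions

The first three results assume $|a|\le1$, i.i.d. precisions, and variances no larger than the stationary variance when one exists.

- The energy-constrained MSE problem is solved by mixing two deterministic policies that share one decreasing requirement curve (Theorem 1).
- Once positive, the tolerated distortion grows at least linearly with the error variance, at an explicit rate (Theorem 2). The optimal requirement thus moves in the direction opposite to the one assumed in [1].
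- The system is indexable in the sense of Whittle [9], and the index increases with both variance and precision (Theorem 3).
- For discounted costs, the condition $|a|\le1$ cannot be relaxed to $|a|\le1+\varepsilon$. Nor can independence be relaxed to Markov modulation (Theorem 4).

The main tool is inequality (8). It bounds the failure of convexity of the value function, as a function of precision, between states whose values differ by at most the price of one delivery. It is in the spirit of Scarf's $K$-convexity [10], and it survives averaging over the random precision. As in [1], we reach the average criterion through vanishing discounts [11].

## II. System Model

The source is $\theta_{t+1}=a\theta_t+\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,q)$ with $q>0$. The initial state is independent of them and Gaussian with variance $x_1$. Put $r=a^2$.

In slot $t$ the access point holds a sample of $\theta_t$ with independent Gaussian noise of variance $1/\Lambda_t$. We call $\Lambda_t\in[0,\infty]$ its *precision* and $1/\Lambda_t$ its *distortion*. With unit-variance sensors, $\Lambda_t$ is the number of measurements received, as in [1]. The $\Lambda_t$ are i.i.d., independent of the source, and satisfy $\mathbb P(\Lambda>0)>0$.

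After seeing $\Lambda_t$, the access point transmits the sample with its precision ($u_t=1$) or discards it ($u_t=0$). Each transmission is independently erased with probability $p<1$, and its outcome is acknowledged. A policy may use the precisions seen so far, past decisions and outcomes, and independent randomness. It may not use sample values.

### A. Estimation Error and Age

Let $x_t$ and $y_t$ be the receiver's error variance before and after slot $t$. Define

$$\psi_\lambda(x)=\frac{x}{1+\lambda x},\qquad \psi_\infty\equiv0,\qquad f(y)=ry+q.$$

The Kalman filter gives

$$y_t=\begin{cases}\psi_{\Lambda_t}(x_t)&\text{if a sample is delivered},\\ x_t&\text{otherwise},\end{cases}\qquad x_{t+1}=f(y_t).\tag{1}$$

Each $\psi_\lambda$ is concave, nondecreasing and 1-Lipschitz. We will use the identities

$$\psi_\lambda\circ\psi_\eta=\psi_{\lambda+\eta},\qquad \partial_\lambda\psi_\lambda=-\psi_\lambda^2,\qquad x^2\psi_\lambda'(x)=\psi_\lambda(x)^2.$$

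Unless stated otherwise, **we assume $|a|\le1$ and $x_1\in\mathcal X$**. Here $\mathcal X=[0,q/(1-r)]$ if $r<1$, and $\mathcal X=[0,\infty)$ if $r=1$. This set is invariant under (1), and $f(y)\ge y$ on it. Hence, between deliveries, $x_t$ is nondecreasing in the age $\Delta_t$, the time since the last delivery.

### B. Distortion Requirement and Energy Constraint

No distortion requirement is imposed in advance. A policy *follows the requirement* $D$ if it transmits when $\Lambda_t>D(x_t)$ and idles when $\Lambda_t<D(x_t)$. Every transmission uses one unit of energy, and the budget per slot is $E_{\max}>0$.

### C. Optimization Problem

The average error and the average energy of a policy $\pi$ are

$$\bar J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Ty_t,\qquad \bar E(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=1}^Tu_t.\tag{2}$$

We seek the smallest error within the budget. If $E_{\max}\ge\mathbb P(\Lambda>0)$, sending every informative sample is feasible and optimal, so only smaller budgets are of interest.

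## III. Constrained MDP Formulation and Lagrangian Relaxation

### A. Constrained MDP Formulation

This is a Markov decision process (MDP) with state $(x_t,\Lambda_t)$, action $u_t$, transitions (1), and costs $y_t$ and $u_t$.

*Problem 1 (Average-error MDP):* Minimize $\bar J(\pi)$ subject to $\bar E(\pi)\le E_{\max}$.

### B. Lagrange Relaxation of the Constrained MDP

*Problem 2 (Error-plus-cost MDP):* Fix a price $\beta>0$ and $\alpha\in[0,1]$. If $\alpha<1$, minimize $\mathbb E\sum_{t\ge1}\alpha^{t-1}(y_t+\beta u_t)$. If $\alpha=1$, minimize $\limsup_T T^{-1}\mathbb E\sum_{t\le T}(y_t+\beta u_t)$, and denote the optimal value by $\gamma(\beta)$.

**Theorem 1.** *Let $|a|\le1$ and $x_1\in\mathcal X$, let the precisions be i.i.d., and let $0<E_{\max}<\mathbb P(\Lambda>0)$. Then Problem 1 is solved by one initial coin toss between two stationary deterministic policies.*

*Both policies solve the average-cost Problem 2 at the same price $\beta^\star>0$. Both follow the same continuous requirement $D:\mathcal X\to(0,\infty]$, which is nonincreasing, and strictly decreasing where finite. If $\Lambda$ has no atom in $(0,\infty]$, the coin toss is unnecessary.*

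*Proof.* See Appendix A, which uses Sections IV and V. ∎

## IV. Solving the Error-plus-Cost MDP

### A. Structure of the Optimal Policies

Let $b=\beta/(1-p)$ be the price per delivered sample. Let $Z$ equal $\Lambda$ with probability $1-p$ and $0$ otherwise. The optimality equation is

$$W(y)+\gamma=y+\alpha V(f(y)),\qquad V(x)=\mathbb E\min\{W(x),\ b+W(\psi_Z(x))\},\tag{3}$$

where $\gamma=0$ if $\alpha<1$. Here $W$ is the cost-to-go from a posterior variance. The function $V$ is the cost-to-go from a prior variance, before the precision is seen. For $\alpha=1$ we always use the solutions constructed in Lemma 5.

For $x\ge y$, define the *slack*

$$e(x,y)=b-W(x)+W(y).\tag{4}$$

In state $(x,\lambda)$, idling costs $W(x)$ and transmitting costs $W(x)+(1-p)\,e(x,\psi_\lambda(x))$. We call an action *optimal* if it attains the smaller of these two costs.

**Theorem 2.** *Let $|a|\le1$, $\beta>0$ and $\alpha\in[0,1]$, and let the precisions be i.i.d. There are $x_\beta\in(0,\infty]$ and a continuous function $D_\beta:\mathcal X\to(0,\infty]$, infinite exactly when $x\le x_\beta$, with the following properties.*

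*(i) Transmitting is the only optimal action if $\lambda>D_\beta(x)$. Idling is the only optimal action if $\lambda<D_\beta(x)$. The policy $u_t=\mathbf 1\{\Lambda_t>D_\beta(x_t)\}$ solves Problem 2 from every $x_1\in\mathcal X$.*

*(ii) For $x_\beta\le x'\le x$ in $\mathcal X$,*

$$\frac1{D_\beta(x)}-\frac1{D_\beta(x')}\ \ge\ \frac{x-x'}K,\tag{5}$$

*where $K=1/(1-\alpha a^2)$ if $\alpha<1$, and $K=1+\gamma(\beta)/q$ if $\alpha=1$.*

*Proof.* See Section IV-C. ∎

Thus a precision that is acceptable now stays acceptable until the next delivery. This does not conflict with the theorems of [1], which take the requirement as given. It shows that, in this model, accuracy and energy alone never call for a requirement that tightens with age.

### B. Special Case: The Random Walk

Let $a=1$, and let $y^\circ$ be the variance left by the last delivery. Then $x_t=y^\circ+q\Delta_t$, and Theorem 2 gives the following.

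**Corollary 1.** *For $a=1$, i.i.d. precisions and the average criterion, an optimal policy is silent while $\Delta_t\le(x_\beta-y^\circ)/q$. Past that age, and until the next delivery, the distortion it tolerates increases by at least $q^2/(q+\gamma(\beta))$ per slot.*

**Remark.** If also $q=x_1=1$ and $\Lambda\in\{0,\infty\}$, then $y_t=\Delta_{t+1}-1$. Problem 1 is then the constant-distortion problem of [1], with the admissible samples regarded as perfect. In general the requirement depends on $y^\circ$ as well as on the age.

### C. Proof of Theorem 2

We first treat discounted costs and then let $\alpha\uparrow1$. The next proposition also allows $r>1$ and $q=0$, which Section VI needs.

**Proposition 1.** *Let $\alpha<1$, $\alpha r<1$ and $q\ge0$.*

*(a) Equation (3) has a unique solution of at most linear growth on $[0,\infty)$. The function $V$ is the optimal cost, and every policy that takes only optimal actions attains it.*

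*(b) $W$ is concave in $y$ with slopes in $[1,1/(1-\alpha r)]$. It is concave in $b$ with slopes in $[0,1/(1-\alpha)]$.*

*(c) Locally uniformly in $y$, $W$ is continuous in $(\alpha,r,q,b)$ and in the law of $Z$, under weak convergence on $[0,\infty]$.*

*Proof.* In the norm $\sup_y|W(y)|/(c+y)$, the right side of (3) is a contraction with modulus $\alpha\max\{r,1+q/c\}$. This is below one for large $c$, locally uniformly in the parameters. By induction, the iterates started from $W(y)=y$ satisfy (b) and (c), and so does their limit. Finally, $\alpha^T\mathbb E V(x_{T+1})\to0$ under every policy, so iterating (3) proves the optimality claims. ∎

Call a pair $x\ge y$ in $\mathcal X$ *close* if $e(x,y)\ge0$. Idling is optimal at $(x,\lambda)$ exactly when $(x,\psi_\lambda(x))$ is close. The property we need is:

**(H)** If $(x,y)$ is close, then $(\psi_\lambda(x),\psi_\lambda(y))$ is close for every $\lambda\ge0$.

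Let $g(x)=x^2W'(x)$, using the left derivative, and let $g(0)=0$. The right derivative of $\lambda\mapsto e(\psi_\lambda(x),\psi_\lambda(y))$ is $g(\psi_\lambda(x))-g(\psi_\lambda(y))$.

We show that (H) implies a strict form of itself, and then obtain (H) by continuity in $\alpha$.

**Lemma 1.** *For $z\le y$,*

$$g(y)-g(z)\le2y\,[W(y)-W(z)].\tag{6}$$

*If (H) holds, every close pair satisfies*

$$g(x)-g(y)\ge-2y\,e(x,y).\tag{7}$$

*Proof.* By concavity,

$$g(y)-g(z)\le(y^2-z^2)W'(y)\le2y[W(y)-W(z)].$$

For (7), choose $z\in[0,y]$ with $e(x,z)=0$ if there is one. Differentiating (H) at $\lambda=0$ then gives $g(x)\ge g(z)$. If there is no such $z$, take $z=0$, and again $g(x)\ge g(z)$. In both cases $W(y)-W(z)\le e(x,y)$, so (6) gives (7). ∎

This proof does not use $r\le1$.

By the *smooth case* we mean that $\alpha<1$, $r<1$, and $Z$ has no atom in $(0,\infty]$.

**Lemma 2.** *In the smooth case, $W$ is differentiable on $(0,\infty)$. If (H) also holds, every close pair satisfies*

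$$g(x)-g(y)\ \ge\ (x-y)^2-2y\,e(x,y).\tag{8}$$

*Proof.* Fix $x>0$. The two terms of the minimum in (3) tie for at most one value of $Z$, and that value is positive. Ties therefore have probability zero. So the jump of $V'$ at $x$ is at most the supremum $j$ of the jumps of $W'$. Equation (3) gives $j\le\alpha rj$, and hence $j=0$.

Now let $(x,y)$ be close, and put $x'=f(x)$ and $y'=f(y)$. We have $y'\ge y$ and $x'-y'\le x-y$. Since $W$ is concave and increasing, $(x',y')$ is close.

Fix a value of $Z$. Say that $x'$ is *updated* if $e(x',\psi_Z(x'))<0$. Put $x^+=\psi_Z(x')$ in that case and $x^+=x'$ otherwise, and define $y^+$ likewise. Let $V_Z$ be the minimum inside the expectation in (3), and put $e_Z=b-V_Z(x')+V_Z(y')$. We claim that

$$e_Z\ge0,\qquad g(x^+)-g(y^+)\ge-2y'e_Z.\tag{9}$$

There are three cases.

- *Both or neither are updated.* By (H), the pair $(x^+,y^+)$ is close. Its slack is $e_Z$, and $y^+\le y'$. So (7) gives (9).
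- *Only $x'$ is updated.* Then $W(x^+)<W(x')-b\le W(y')$. Hence $x^+<y'$ and $e_Z=W(y')-W(x^+)>0$. So (6) gives (9).
- *Only $y'$ is updated.* This cannot happen. The pair $(x',\psi_Z(x'))$ would be close, and $y'=\psi_\eta(x')$ for some $\eta\ge0$. By (H), $(y',\psi_Z(y'))$ would be close too.

Differentiating (3) gives

$$g(x)=x^2+\alpha r\,(x/x')^2\,\mathbb E g(x^+),$$

and similarly for $y$. The multiplier $2y'$ in (9) does not depend on $Z$, so we can average (9). Using $g\ge0$, $x/x'\ge y/y'$ and $ry\le y'$, we obtain

$$g(x)-g(y)\ \ge\ x^2-y^2+\alpha r\Big(\frac y{y'}\Big)^2\mathbb E[g(x^+)-g(y^+)]\ \ge\ x^2-y^2-2y\,\alpha\,\mathbb Ee_Z.$$

By (3), $e(x,y)=(1-\alpha)b-(x-y)+\alpha\mathbb Ee_Z$. Hence $\alpha\mathbb Ee_Z\le e(x,y)+x-y$, and (8) follows. ∎

**Lemma 3.** *Let $\alpha<1$ and $r\le1$, and let $Z$ have any law. For every close pair and every $\lambda\in[0,\infty)$,*

$$(1+\lambda y)^2\,e(\psi_\lambda(x),\psi_\lambda(y))\ \ge\ e(x,y)+\frac{\lambda(x-y)^2}{1+\lambda x}.\tag{10}$$

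*In particular, (H) holds.*

*Proof.* We first note that (H) and (10) pass to pointwise limits of the functions $W$. Indeed, a pair with positive limiting slack is eventually close. A pair with zero slack has $x>y$, and is a limit of pairs with positive slack.

Consider the smooth case, where $\mathcal X$ is compact. Fix all parameters except $\alpha$, and let $\mathcal A$ be the set of $\alpha\in[0,1)$ for which (H) holds. It contains $0$, because then $W(y)=y$. It is closed in $[0,1)$ by the preceding paragraph.

We show that $\mathcal A$ is open. If differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge locally uniformly [12, Thm. 25.7]. Also $0\le g(x)\le x^2/(1-r)$. So $g$ is jointly continuous in $(\alpha,x)$.

Let $\alpha\in\mathcal A$. By (8), $g(x)>g(y)$ whenever $e(x,y)=0$. By compactness, this implication remains true for all nearby discount factors. For those factors, $\lambda\mapsto e(\psi_\lambda(x),\psi_\lambda(y))$ has a positive derivative at each of its zeros. It therefore cannot pass from a nonnegative value to a negative one, which is (H). Hence $\mathcal A=[0,1)$.

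So (8) always holds in the smooth case. For a close pair, put $\varphi(\lambda)=e(\psi_\lambda(x),\psi_\lambda(y))$. Then

$$\varphi'\ge(\psi_\lambda(x)-\psi_\lambda(y))^2-2\psi_\lambda(y)\,\varphi,$$

or equivalently

$$\frac d{d\lambda}\big[(1+\lambda y)^2\varphi\big]\ge\frac{(x-y)^2}{(1+\lambda x)^2}.$$

Integration gives (10).

In general, approximate the law of $Z$ weakly by atomless laws on $(0,\infty)$. If $r=1$, also let $r\uparrow1$, so that the sets $\mathcal X$ increase to $[0,\infty)$. Proposition 1(c) and the first paragraph give (10). Finally, (H) is trivial for $\lambda=\infty$. ∎

The next lemma describes the dependence on the price, which we show as a subscript.

**Lemma 4.** *Let $\alpha<1$ and $r\le1$, and let $N(y)$ be the right derivative of $W(y)$ in $b$. Every close pair satisfies $0\le N(x)-N(y)\le\alpha$. Consequently, for $b'\ge b$,*

$$e_b(x,y)\ge0\quad\Longrightarrow\quad e_{b'}(x,y)\ge e_b(x,y)+(1-\alpha)(b'-b).\tag{11}$$

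*Proof.* See Appendix D. ∎

**Lemma 5.** *Let $r\le1$. Along one sequence $\alpha_n\uparrow1$, the functions $W-W(0)$ converge on $\mathcal X$ for all $\beta>0$. The limits solve (3) with $\alpha=1$ and $\gamma=\gamma(\beta)$. Moreover:*

*(a) They are concave, have slopes in $[1,1+\gamma(\beta)/q]$, and satisfy (10) and (11).*

*(b) The function $\gamma$ is concave, and $\gamma(\beta)=o(\beta)$ as $\beta\to\infty$.*

*(c) Under any policy that takes only optimal actions, the average cost converges to $\gamma(\beta)$, and*

$$T\gamma'_+(\beta)-C\ \le\ \mathbb E\sum_{t\le T}u_t\ \le\ T\gamma'_-(\beta)+C.\tag{12}$$

*For fixed $x_1$, the constant $C$ is uniform in $T$, in the policy, and in $\beta$ on compact subsets of $(0,\infty)$.*

*Proof.* See Appendix E. ∎

We now finish the proof of Theorem 2 for every $\alpha\in[0,1]$. In all cases $W$ has slopes in $[1,K]$ and satisfies (10).

Let $x_\beta\in\mathcal X$ solve $e(x_\beta,0)=0$, with $x_\beta=\infty$ if there is no solution. For $x\ge x_\beta$, define $z(x)$ by $e(x,z(x))=0$, and put

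$$D_\beta(x)=\frac1{z(x)}-\frac1x.$$

Put $D_\beta=\infty$ elsewhere. Since $W$ is strictly increasing, part (i) follows from Proposition 1(a) and Lemma 5(c).

The function $z(\cdot)$ is Lipschitz and $x-z(x)\ge b/K$. So $1/D_\beta=xz/(x-z)$ is locally Lipschitz. Fix a point $x>x_\beta$ at which $D_\beta$ is differentiable, and write $z=z(x)$, $x_\eta=\psi_\eta(x)$ and $z_\eta=\psi_\eta(z)$. As $\eta\downarrow0$, (10) gives

$$(1-o(1))\,\eta(x-z)^2\ \le\ e(x_\eta,z_\eta)=W(z_\eta)-W(z(x_\eta))\ \le\ Kz^2\,[D_\beta(x_\eta)-D_\beta(x)].$$

The last step uses $1/z(x_\eta)-1/z_\eta=D_\beta(x_\eta)-D_\beta(x)$.

Divide by $\eta$ and use $x-z=xzD_\beta(x)$. This yields $-D_\beta'\ge D_\beta^2/K$. Thus $(1/D_\beta)'\ge1/K$ almost everywhere above $x_\beta$, which proves (5). ∎

## V. An Index Policy for the Average-Error MDP

A single ranking of the states serves every price, and hence every energy budget.

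**Theorem 3.** *Let $|a|\le1$ and $\alpha\in[0,1]$, and let the precisions be i.i.d. For $\alpha=1$, optimal actions refer to the solutions in Lemma 5. There is a function $I:\mathcal X\times[0,\infty]\to[0,\infty)$ with the following properties for all $\beta>0$.*

*(i) Transmitting is optimal if and only if $\beta\le I(x,\lambda)$.*

*(ii) Idling is optimal if $\beta\ge I(x,\lambda)$, and for $\alpha<1$ only then. For every $\alpha$, the set of states in which idling is optimal is nondecreasing in $\beta$.*

*(iii) $I$ is strictly increasing in each variable when $x,\lambda>0$.*

*Proof.* See Appendix B. ∎

The two policies of Theorem 1 are $\mathbf 1\{I\ge\beta^\star\}$ and $\mathbf 1\{I>\beta^\star\}$. The price is chosen so that $E_{\max}$ is a supergradient of $\gamma$ at $\beta^\star$.

**Remark.** Theorem 3 also makes Whittle's index policy well defined when several such access points share a channel. We make no claim about its performance there. For $\alpha=1$ we prove Whittle's nesting property, but not the uniqueness of the indifference price that the stricter definition in [8] requires.

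## VI. Counterexamples

Say that there is a *reversal* if transmitting is the only optimal action at one variance and idling is the only optimal action at a larger variance, with the rest of the state unchanged.

**Theorem 4.** *Consider Problem 2 with discounting, $p=0$ and any $q>0$.*

*(i) There is $\varepsilon_0>0$ such that, whenever $1<a^2<1+\varepsilon_0$, a reversal occurs for some $\beta$, some $\alpha<1/a^2$, and some i.i.d. law with at most three values. It occurs at one of those values.*

*(ii) For $a=1$, a reversal occurs for some $\beta$, some $\alpha<1$, and precisions that are a function of an observed finite Markov chain.*

*Proof.* See Appendix C. ∎

## VII. Conclusion

For a scalar source with $|a|\le1$, variance within its natural range, and i.i.d. sample quality, the MSE-optimal distortion requirement loosens as the estimate ages. One monotone index describes an optimal policy for every energy budget. The discounted counterexamples show that neither the bound on $|a|$ nor independence can simply be dropped. They leave open what happens for strongly unstable sources, and for unstable sources under the average criterion.

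## Appendix A: Proof of Theorem 1

Take $\alpha=1$. For $t\ge2$ we have $x_t\ge q$, and $W$ has slope at least one. So transmitting is the only optimal action whenever $q-\psi_{\Lambda_t}(q)>b$. By (12),

$$\gamma'_-(\beta)\ge\mathbb P(q-\psi_\Lambda(q)>b).$$

The right side tends to $\mathbb P(\Lambda>0)>E_{\max}$ as $\beta\downarrow0$. Together with Lemma 5(b), this gives a price $\beta^\star>0$ such that

$$\gamma'_+(\beta^\star)\le E_{\max}\le\gamma'_-(\beta^\star).$$

Let $\pi_1=\mathbf 1\{I\ge\beta^\star\}$ and $\pi_2=\mathbf 1\{I>\beta^\star\}$. By Theorem 3, both take only optimal actions at price $\beta^\star$. By Theorem 2, both follow $D_{\beta^\star}$.

The rule $\mathbf 1\{I\ge\beta\}$ converges pointwise to $\pi_1$ as $\beta\uparrow\beta^\star$, and to $\pi_2$ as $\beta\downarrow\beta^\star$. On each sample path, its first $T$ decisions therefore eventually agree with those of the limiting policy. Pass to these limits in (12) with $T$ fixed, and then let $T\to\infty$. The energy averages of $\pi_1$ and $\pi_2$ converge to $\gamma'_-(\beta^\star)$ and $\gamma'_+(\beta^\star)$, respectively.

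Hence some mixture of the two has average energy exactly $E_{\max}$. By Lemma 5(c), its average error is $\gamma(\beta^\star)-\beta^\star E_{\max}$. Every feasible policy satisfies

$$\bar J\ \ge\ \gamma(\beta^\star)-\beta^\star\bar E\ \ge\ \gamma(\beta^\star)-\beta^\star E_{\max},$$

so the mixture is optimal.

The two policies can differ only when $\Lambda_t=D_{\beta^\star}(x_t)$. This event has probability zero if $\Lambda$ has no atom in $(0,\infty]$. ∎

## Appendix B: Proof of Theorem 3

Fix $(x,\lambda)$ and write $e_\beta$ for $e(x,\psi_\lambda(x))$ at price $\beta$. It is continuous in $\beta$. It is positive for large $\beta$, because $e_\beta\ge b-Kx$ and $K=o(\beta)$. By (11), once it is nonnegative it stays nonnegative, and once it is positive it stays positive.

Define

$$I(x,\lambda)=\sup\big(\{0\}\cup\{\beta>0:e_\beta\le0\}\big).$$

Parts (i) and (ii) follow. The claim specific to $\alpha<1$ uses the strict increase in (11).

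For (iii), let $x,\lambda>0$. Then $I(x,\lambda)\ge(1-p)(x-\psi_\lambda(x))>0$. Fix $\beta=I(x,\lambda)$, so that the slack at $(x,\lambda)$ is zero.

Increasing $\lambda$ makes the slack negative. So does replacing $x$ by some $\hat x>x$. Otherwise $(\hat x,\psi_\lambda(\hat x))$ would be close, and (10) with precision $1/x-1/\hat x$ would give $e(x,\psi_\lambda(x))>0$. In either case, continuity in $\beta$ shows that the index strictly increases. ∎

## Appendix C: Proof of Theorem 4

It suffices to construct reversals with $q=0$. Strict preferences persist for small $q>0$, because discounted values are continuous in $q$. Multiplying all variances and $\beta$ by a constant, and dividing all precisions by it, then gives any $q>0$.

### Part (i)

Let $r=1+\varepsilon$, $\delta=0.01$ and $\alpha=1-\delta^2$. Let

$$\Lambda=\begin{cases}\lambda_1=0.4\varepsilon&\text{with probability }1-\delta,\\ \lambda_2=3\varepsilon&\text{with probability }\delta.\end{cases}$$

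Every claim below holds for all sufficiently small $\varepsilon>0$. Put

$$\kappa=\alpha/r,\qquad \Gamma=\frac1{1-\alpha r},\qquad S=2\Gamma\lambda_1.$$

Then $\Gamma\ge\delta^{-2}$, and $\Gamma\to\delta^{-2}$ as $\varepsilon\to0$.

We work with precisions. Put $w(\tau)=W(1/\tau)$ and $h(\tau)=g(1/\tau)=-w'_+(\tau)$. By Proposition 1, $\tau^2h(\tau)$ is nondecreasing and lies in $[1,\Gamma]$. In particular, every jump $j(\tau)=h(\tau)-h(\tau-)$ is nonnegative.

The difference $w(1)-w(1+\lambda_1)$ is continuous in $b$ and lies in $[\lambda_1/(1+\lambda_1),\Gamma\lambda_1]$. We can therefore choose $b$ so that

$$b=w(1)-w(1+\lambda_1)\le S/2.$$

We show that (H) fails on $[0,\infty)$. Suppose that it holds.

**Step 1: the optimal policy.** By (H), idling with sample $\lambda_1$ is optimal at prior precisions $\tau\ge1$. Transmitting is optimal for $\tau<1$. Otherwise $w(\tau)-w(\tau+\lambda)\le b$ for some $\lambda>\lambda_1$, and (H) would give the false inequality $w(1)-w(1+\lambda)\le b$.

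Concavity of $W$ gives

$$w(2)-w(2+\lambda_2)\ \ge\ b\,\frac{1+\lambda_1}{\lambda_1}\cdot\frac{\lambda_2}{2(2+\lambda_2)}\ >\ b.$$

So, by (H), sample $\lambda_2$ is sent at all prior precisions up to $2$. Differentiating (3) now gives, for $\tau\le2$,

$$h(\tau)=\tau^{-2}+\kappa\,\mathbb Eh(\tau^+),\qquad \tau^+=\frac\tau r+\Lambda\,\mathbf 1\{\Lambda=\lambda_2\text{ or }\tau/r<1\}.\tag{13}$$

**Step 2: two estimates.** We claim that

$$|h(s)-h(t)|\le S\qquad\text{if }s,t\ge1\text{ and }|s-t|\le\lambda_1,\tag{14}$$

$$h(s)-h(t)\ge S\Big(\frac{t-s}{\lambda_1}-11\delta\Big)\qquad\text{if }1\le s\le t\le1+\lambda_1.\tag{15}$$

For (14), let $s\le t$. Monotonicity of $\tau^2h$ gives $h(s)-h(t)\le\Gamma(s^{-2}-t^{-2})\le S$. The pair $(1/s,1/t)$ is close, so (7) gives $h(s)-h(t)\ge-2b\ge-S$.

For (15), run the recursion in (13) from $s_0=s$ and $t_0=t$ with the same samples. Let $\sigma$ be the first $n\ge1$ with $t_{n-1}/r\ge1$. Before step $\sigma$, both paths transmit every sample. Thus $t_n-s_n=(t-s)r^{-n}$ and $t_n\le1+\lambda_2$ for $n<\sigma$.

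At step $\sigma$ the pair satisfies the hypotheses of (14). If $\sigma=\infty$, both paths stay at or above $\lambda_1$, so $h$ stays bounded along them. Iterating (13) gives

$$h(s)-h(t)\ \ge\ \frac{2(t-s)}{(1+\lambda_2)^3}\cdot\frac{1-\mathbb E\alpha^\sigma}{1-\alpha/r^2}-S\,\mathbb E\alpha^\sigma.$$

Suppose that $\sigma=n$ and that $k$ of the first $n-1$ samples equal $\lambda_2$. Then

$$1\le t_{n-1}/r\le1+(2.6k-0.6n)\varepsilon+O_n(\varepsilon^2).$$

For bounded $n$ and small $\varepsilon$, this forces $k\ge n/5$. By the maximal inequality for averages of nonnegative i.i.d. variables, the running frequency of $\lambda_2$ ever reaches $1/5$ with probability at most $5\delta$. Since $\alpha$ is fixed, $\mathbb E\alpha^\sigma\le5\delta+o(1)$, uniformly in $s$ and $t$. This proves (15).

**Step 3: a jump of $h$.** Taking one-sided limits in (13) at $\tau=r$, and then using (15), gives

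$$j(r)\ge\kappa(1-\delta)[h(1)-h(1+\lambda_1)]\ge\kappa(1-\delta)(1-11\delta)S.$$

Let

$$t^*=r^4-\lambda_2r^3-\lambda_1r^2-\lambda_1r=1+0.2\varepsilon+O(\varepsilon^2).$$

The samples $\lambda_1,\lambda_1,\lambda_2$ carry $t^*$ exactly to $r$, and the three prior precisions on the way are below $1$. All jumps are nonnegative, so (13) gives $j(t^*)\ge\kappa^3\delta(1-\delta)^2j(r)$. Hence

$$\kappa(1-\delta)j(t^*)\ \ge\ \kappa^5(1-\delta)^4(1-11\delta)\,\delta S\ \ge\ 0.85\,\delta S.\tag{16}$$

**Step 4: a pair that straddles the jump.** Let $A=r(t^*-\lambda_1)$ and $B=rt^*$. Both exceed $1$. Sample $\lambda_1$ is sent from $A$ and not from $B$, so it carries both to $t^*$. Sample $\lambda_2$ carries them to

$$s_0=t^*-\lambda_1+\lambda_2,\qquad t_0=t^*+\lambda_2.$$

Apply (13) three times to $(s_0,t_0)$. The running terms total at most $6\lambda_1\le3\delta^2S$.

If all three samples equal $\lambda_1$, the third prior precisions are $1\mp0.2\varepsilon+O(\varepsilon^2)$, and only the lower path transmits. Then $s_3=t_3+\lambda_1(1-r^{-3})$ and $1\le t_3\le s_3\le1+\lambda_1$. So (15) gives $h(s_3)-h(t_3)\le11\delta S$.

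The other outcomes have total probability at most $3\delta$, and (14) applies to them. Therefore $h(s_0)-h(t_0)\le15\delta S$.

Using (13), (16) and $h(s_0-)\le h(s_0)$, we obtain

$$h(A-)-h(B)\ \le\ 2r\lambda_1-0.85\,\delta S+15\delta^2S\ \le\ -0.6\,\delta S.\tag{17}$$

**Step 5: this pair has small positive slack.** For every $\tau>0$, the first identity in (13) holds with some $\tau^+\le\tau/r+\Lambda$. Its iterates satisfy

$$\mathbb E\tau_n\le c+(\tau-c)r^{-n},\qquad c=r\,\mathbb E\Lambda/\varepsilon=0.426\,r.$$

Since $h\ge0$ and $\tau_n^{-2}\ge3-2\tau_n$, every $\tau\in[1,1+\lambda_1]$ satisfies

$$h(\tau)\ \ge\ \frac{3-2c}{1-\alpha/r}-\frac{2(\tau-c)}{1-\alpha/r^2}\ \ge\ \delta^{-2}+\frac{0.148\alpha-0.8\delta^2}{\delta^4}\,\varepsilon-O(\varepsilon^2)\ \ge\ \delta^{-2}.$$

Integrating over $[1,1+\lambda_1]$ gives $\delta^2b\ge\lambda_1$.

Let $e^*=e(1/A,1/B)$. By (3) and Step 4,

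$$e^*=\delta^2b-\Big(\frac1A-\frac1B\Big)+\alpha\delta\,[\,b-w(s_0)+w(t_0)\,].$$

Here $1/A-1/B=\lambda_1/(1+\varepsilon+O(\varepsilon^2))<\lambda_1$. The bracket is nonnegative by Step 1. It is at most $O(\varepsilon)b$, because the slope of $W$ on $[1/t_0,1/s_0]$ is at least its mean slope on $[1/(1+\lambda_1),1]$. Hence $0<e^*\le2\delta^2b$.

Apply (7) with precisions increasing to $A$. It gives

$$h(A-)-h(B)\ge-2e^*\ge-0.02\,\delta S,$$

which contradicts (17).

**Step 6: the reversal.** Since (H) fails, continuity gives $x>y>0$ and $\eta>0$ with

$$e(x,y)>0>e(\psi_\eta(x),\psi_\eta(y)).$$

Put $\lambda_3=1/y-1/x$. With this precision, idling is strictly better at $x$, while transmitting is strictly better at $\psi_\eta(x)<x$. By Proposition 1(c), both preferences persist when $\lambda_3$ receives a small positive probability.

### Part (ii)

Let the first precision be $6/5$. With probability $5/6$ the following precisions are $1,1,0,0,\dots$, and otherwise they are $\infty,0,0,\dots$. A finite Markov chain generates this process. Take $\beta=1/(6(1-\alpha))$.

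Let $\tau\le6$ be the posterior precision in the first slot. As $\alpha\uparrow1$, the cost-to-go multiplied by $1-\alpha$ tends to $\frac56v(\tau)+\frac1{36}$, where

$$v(\tau)=\min_{k\in\{0,1,2\}}\Big\{\frac k6+\frac1{\tau+k}\Big\}.$$

On this scale a transmission costs $1/6$. The gains from transmitting at prior precisions $4/5$ and $1$ satisfy

$$\tfrac56\big[v(\tfrac45)-v(2)\big]=\tfrac{10}{63}\ <\ \tfrac16\ <\ \tfrac{35}{198}=\tfrac56\big[v(1)-v(\tfrac{11}5)\big].$$

So, for $\alpha$ near one, transmitting is strictly better at variance $1$ and idling is strictly better at variance $5/4$. ∎

## Appendix D: Proof of Lemma 4

The idea is that two systems started from a close pair take turns making extra deliveries. This is a random counterpart of the balanced action sequences in [3].

By Proposition 1(b), $N$ exists and is bounded. The right derivative of a minimum of two functions equals that of one of the minimizing functions. So (3) gives

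$$N(y)=\alpha\,\mathbb E[\chi_y+N(y^+)].$$

Here $\chi_y\in\{0,1\}$ selects a minimizing term as a function of $(f(y),Z)$. We have $y^+=\psi_Z(f(y))$ if $\chi_y=1$, and $y^+=f(y)$ otherwise.

Let $d<\infty$ be the supremum, over close pairs, of the distance from $N(x)-N(y)$ to $[0,1]$. Fix a close pair $(x,y)$. As in Lemma 2, $(x',y')=(f(x),f(y))$ is close. We claim that

$$\chi_x-\chi_y+N(x^+)-N(y^+)\in[-d,1+d].$$

- If $\chi_x=\chi_y$, then $(x^+,y^+)$ is close by (H), and the claim follows.
- Suppose that $\chi_x=1$ and $\chi_y=0$. Then $W(x^+)\le W(x')-b\le W(y')$, so $\psi_Z(y')\le x^+\le y'$. Since $(y',\psi_Z(y'))$ is close, so is $(y',x^+)$. The expression equals $1-[N(y')-N(x^+)]$, and the claim follows.
- The case $\chi_x=0$, $\chi_y=1$ is impossible. It requires $x'>y'$ and $Z>0$. Then (10), applied to the close pair $(x',\psi_Z(x'))$, gives $e(y',\psi_Z(y'))>0$, which contradicts $\chi_y=1$.

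Thus $N(x)-N(y)\in[-\alpha d,\alpha(1+d)]$. It follows that $d\le\alpha d$, so $d=0$ and $0\le N(x)-N(y)\le\alpha$.

The continuous function $b\mapsto e_b(x,y)$ therefore has right derivative at least $1-\alpha$ wherever it is nonnegative. It cannot become negative after being nonnegative, and (11) follows. ∎

## Appendix E: Proof of Lemma 5

**A moment bound.** Fix $\lambda_0\in(0,\infty)$ with $\rho=\mathbb P(Z\ge\lambda_0)>0$. Suppose that a policy transmits with probability at least $\eta>0$ whenever $\Lambda_t\ge\lambda_0$ and $x_t>c$. Since $\psi_{\lambda_0}\le1/\lambda_0$,

$$\mathbb Ex_{t+1}\le(1-\eta\rho)\,\mathbb Ex_t+c+1/\lambda_0+q.\tag{18}$$

So $\sup_t\mathbb Ex_t<\infty$. Apply this to the policy that transmits independently with probability $\eta$. For every $\eta\in(0,1]$, we obtain

$$(1-\alpha)V(q)\le\eta\beta+C_\eta,\tag{19}$$

with $C_\eta$ independent of $\alpha$ and $\beta$.

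**Compactness.** The function $V$ is concave and nondecreasing, and $V(0)=W(0)=\alpha V(q)$. Its slopes on $[q,\infty)$ are therefore at most $(1-\alpha)V(q)/q$. By (3), the slopes of $W$ are at most

$$K_\alpha=1+(1-\alpha)V(q)/q.$$

Splitting $[0,y]$ into intervals whose endpoints form close pairs, and using Lemma 4, gives

$$0\le N(y)-N(0)\le1+K_\alpha y/b.$$

By (19), the functions $W(y)-W(0)$ are thus locally Lipschitz in $(y,\beta)$, uniformly in $\alpha$. The functions $(1-\alpha)W(0)$ are locally bounded, concave and 1-Lipschitz in $b$.

By the Arzelà–Ascoli theorem, both families converge locally uniformly along some sequence $\alpha_n\uparrow1$. Call the limits $W_\beta$ and $\hat\gamma(\beta)$. They solve (3) with $\alpha=1$.

Inequalities (10) and (11) pass to the limit as in the first paragraph of the proof of Lemma 3. Also $K_{\alpha_n}\to1+\hat\gamma/q$, and (19) gives $\hat\gamma(\beta)=o(\beta)$. This proves (a) and (b) with $\hat\gamma$ in place of $\gamma$.

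For prices in a compact subset of $(0,\infty)$, the same bounds give

$$0\le V_\beta(x)\le C_1x,\qquad |V_\beta(x)-V_{\beta'}(x)|\le C_1(1+x)|\beta-\beta'|.\tag{20}$$

**Optimality.** Summing (3) along any policy gives

$$\mathbb E\sum_{t\le T}(y_t+\beta u_t)\ \ge\ T\hat\gamma(\beta)+V_\beta(x_1)-\mathbb EV_\beta(x_{T+1}),\tag{21}$$

with equality if every action is optimal.

If a policy has finite average cost, then $\mathbb Ex_{T+1}$ is bounded along a subsequence. By (20) and (21), its average cost is at least $\hat\gamma(\beta)$.

A policy that takes only optimal actions transmits whenever $\Lambda_t\ge\lambda_0$ and $x_t>b+1/\lambda_0$. By (18), its expected variances are bounded, locally uniformly in $\beta$. Its average cost therefore converges to $\hat\gamma(\beta)$. Hence $\hat\gamma=\gamma$.

**Energy.** For such a policy, subtract the equality (21) at price $\beta$ from the inequality (21) at a nearby price $\beta'$. By (20),

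$$(\beta'-\beta)\,\mathbb E\sum_{t\le T}u_t\ \ge\ T[\gamma(\beta')-\gamma(\beta)]-C|\beta'-\beta|.$$

Dividing by $\beta'-\beta$ and letting $\beta'\to\beta$ from each side gives (12). ∎
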